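# Markdown Pricing Against the Best Dynamic Policy: Linear Regret and a Competitive Ratio Between 0.738 and 0.757

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $I=\rho T$ units to sell in $T$ rounds and may never raise the price. The revenue function is unknown, unimodal and Lipschitz. Jia, Li and Ravi gave an $\tilde O(T^{3/4})$ regret bound against the best fixed price, and asked about regret against the best policy that knows the demand function. We show that this regret is $\Omega(T)$ for every $\rho\in(0,1)$, once the Lipschitz constant is large enough in terms of $\rho$.

We then measure the loss. For small $\rho$, no markdown policy guarantees $0.757$ of the optimal revenue, and a policy with sublinear regret against fixed prices guarantees essentially only one half. We give a policy that guarantees $0.738$ for every $\rho$, up to an additive $\tilde O(T^{3/4})$. Finally, we find exactly how much extra stock removes the loss. Multiplying the inventory by $1+\ln(1/\rho)$ restores $\tilde O(T^{3/4})$ regret, and no smaller constant factor gives sublinear regret for all Lipschitz constants.

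*Key words:* markdown pricing; demand learning; finite inventory; competitive ratio

## 1. Introduction

Take a retailer who must sell a fixed stock by a deadline, does not know the demand curve, and can only lower the price. Jia et al. (2021) studied this problem for unimodal Lipschitz revenue functions. They showed that $\tilde\Theta(T^{3/4})$ is the optimal regret with unlimited stock, and extended the upper bound to finite stock with the best *fixed price* as the benchmark. Their conclusion asks whether the finite-stock analysis can be carried out against the best policy that knows the demand function.

The two benchmarks can be far apart. Suppose a few customers will pay a premium and many more will buy at a discount. An informed seller serves the premium customers for most of the season and then clears the shelves. That policy is itself a markdown policy, so the constraint costs the informed seller almost nothing. An uninformed seller, however, must decide how long to stay at the premium price *before* seeing whether a discount will clear the shelves. No amount of sampling at high prices settles this. **How much of the optimal revenue can a markdown seller secure under unknown demand?** We show that the worst-case answer is close to three quarters.

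### 1.1. Our Contributions

Throughout, the revenue function is unimodal and Lipschitz, and $\rho=I/T$.

1. **A Lower Bound:** For all small $\rho$, every markdown policy earns less than $0.757$ of the optimum on one of finitely many instances (Theorem 2). The instances do not depend on $T$.

2. **A Nearly Matching Policy:** For every $\rho$, our *Revenue Pacing* policy earns a $2\sqrt2/(1+2\sqrt2)>0.738$ fraction of the optimum, less $\tilde O(T^{3/4})$ (Theorem 1). Its main rule sets the price to the revenue collected so far divided by a fixed function of time. We do not close the remaining gap, which is less than $0.02$.

3. **Incompatibility of the Benchmarks:** As $\rho\to0$, sublinear regret against fixed prices forces the guarantee down to $1/2$ (Theorem 3). Any policy that does substantially better must therefore give up the guarantee of Jia et al.

4. **An Exact Inventory Threshold:** For every $\rho\in(0,1)$, a markdown seller with $I(1+\ln(1/\rho))$ units matches an informed seller with $I$ units, up to $\tilde O(T^{3/4})$. With any smaller multiple of $I$, the regret is linear once the Lipschitz constant is large enough (Theorem 4). The case of no extra stock answers the question of Jia et al. in the negative.

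Section 2 states the model, policy and main results. Sections 3 and 4 prove the upper and lower bounds on the loss. Section 5 treats extra inventory, and Section 6 concludes.

### 1.2. Previous Work

**Markdown Pricing:** The closest work is Jia et al. (2021). Chen (2021) independently found the $T^{3/4}$ rate for unlimited stock. We borrow from both papers the confidence-interval test for having passed the peak, and the use of hard instances that agree at high prices. Jia et al. (2023) and Salem et al. (2021) obtain better rates under parametric or curvature assumptions, without inventory constraints.

**Limited Supply:** Gallego and van Ryzin (1994) introduced the deterministic relaxation that we use. It selects one price when revenue is concave in the demand rate, and at most two in general. Ma, Simchi-Levi and Zhao (2021) showed that, for *known* demand, posting the two prices from high to low is asymptotically optimal.

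For *unknown* demand and unrestricted prices, Besbes and Zeevi (2009) and Wang et al. (2014) treat regular demand, and Babaioff et al. (2015) compete with fixed prices. Badanidiyuru et al. (2018) show that fixed prices can be far from optimal, and achieve $\tilde O(I^{2/3})$ regret against the best dynamic policy for unit-demand buyers. Thus neither the markdown constraint nor demand learning alone causes a linear loss on our instances.

**Competitive Analysis:** Ball and Queyranne (2009), Eren and Maglaras (2010) and Ma, Simchi-Levi and Teo (2021) study revenue management under adversarial demand, with ratios that deteriorate as the price range grows. Our demand is stationary and our ratio is an absolute constant. We use three ideas from online algorithms: guarding against every continuation of the input (El-Yaniv et al. 2001), dual certificates (Buchbinder and Naor 2009), and resource augmentation (Sleator and Tarjan 1985).

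## 2. Model

There are $T\ge2$ rounds. In round $t$ the seller posts a price $x_t\in[0,1]$ and observes a demand $d_t\in[0,1]$. This is an independent draw from a distribution that depends only on $x_t$ and has mean $D(x_t)$. The seller sells the smaller of $d_t$ and the remaining stock.

A *markdown policy* satisfies $x_1\ge\dots\ge x_T$, and may be randomized. We write $\mathrm{Rev}(\mathcal A,D,S)$ for the expected revenue of policy $\mathcal A$ with initial stock $S$. Let $I=\rho T$ with $\rho\in(0,1]$.

**Definition 1 (Benchmark).** $\mathrm{OPT}(D,I)$ is the supremum of the expected revenue from $I$ units over all policies, markdown or not, that know the demand distributions. The *regret* of $\mathcal A$ is $\mathrm{OPT}(D,I)-\mathrm{Rev}(\mathcal A,D,I)$.

### 2.1. Assumptions on the Revenue Function

For $L\ge1$, let $\mathcal F_L$ be the family of functions $D:[0,1]\to[0,1]$ for which $R(x)=xD(x)$ satisfies the two assumptions of Jia et al. (2021).

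1. **Lipschitz:** $|R(x)-R(x')|\le L|x-x'|$ for all $x,x'$.
2. **Unimodal:** for some $x^*$, $R$ is non-decreasing on $[0,x^*]$ and non-increasing on $[x^*,1]$.

The seller knows $L$, $T$ and $I$. Our upper bounds use the first assumption only through the inequality $R(x')\ge R(x)-L(x-x')$ for $x'\le x$. Every non-increasing $D$ satisfies this with $L=1$.

### 2.2. Our Policy

The policy has two layers. A *plan* solves a noiseless problem on a price grid, and a statistical wrapper supplies the plan with estimates. Set

$$\delta=(L\ln T/T)^{1/4},\qquad M=\lceil L/\delta\rceil,\qquad \varepsilon=1/M,\qquad n=\lceil\delta^{-2}\ln T\rceil .$$

The grid prices are $p_j=1-j\varepsilon$ for $0\le j<M$.

In the noiseless problem, the horizon and the inventory $I$ are both scaled to $1$. A *ladder* is a sequence of revenue rates $0<r_0\le\dots\le r_{M-1}$. The demand rate at price $p_j$ is $q_j=r_j/p_j$, which increases with $j$.

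**Definition 2 (Plan).** A *plan with budget $B$* assigns to each ladder durations $w_j\ge0$ and sales $z_j\in[0,w_jq_j]$, with $\sum_jw_j\le1$ and $\sum_jz_j\le B$. The pair $(w_j,z_j)$ may depend only on $r_0,\dots,r_j$. The plan's *value* is $\mathrm{Val}=\sum_jp_jz_j$.

Our plan uses the constants

$$m=2\sqrt2,\qquad K=\frac1{1+m},\qquad c=mK=1-K=0.7387\ldots$$

and the increasing *pace function*

$$g(t)=\begin{cases}t^2/(4K),&0\le t\le c,\\[2pt] c^2/(4(1-t)),&c\le t<1.\end{cases}$$

**Algorithm 1 (Revenue Pacing plan).** Let $V(t)$ and $N(t)$ be the revenue and sales up to time $t$. Start at $t_0=0$. For $j=0,1,\dots,M-1$:

1. If $q_j(1-t_j)\ge1-N(t_j)$, set $w_j=1-t_j$ and $z_j=1-N(t_j)$, and stop. *(Clearance.)*
2. Otherwise sell at price $p_j$ and rate $q_j$ until the first time $t_{j+1}>t_j$ at which $V(t_{j+1})\le p_{j+1}\,g(t_{j+1})$. If $j=M-1$, sell until $t_M=1$. *(Pacing.)*

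**Algorithm 2 (Wrapper for a plan).** For $j=0,1,\dots,M-1$:

1. If the price is not frozen, post $p_j$ for $n$ *test rounds*. Let $u_j$ be $p_j$ times the average demand in these rounds, plus $\delta$. If $u_j<\max_{i<j}u_i-2\delta$, freeze the price at $p_j$ for good.
2. Give the plan the rate $r_j=\rho^{-1}\max_i u_i$, where the maximum is over the prices tested so far.
3. Keep the current price for $n_j=\lfloor w_j(T-Mn)\rfloor$ *holding rounds*.

Any remaining rounds use the last price. This is a markdown policy. We call it $\mathrm{RP}$ when the plan is Algorithm 1.

### 2.3. Our Results

**Theorem 1 (Upper Bound on the Loss).** *For all $L\ge1$, $\rho\in(0,1]$ and $D\in\mathcal F_L$,*

$$\mathrm{Rev}(\mathrm{RP},D,I)\ \ge\ \frac{2\sqrt2}{1+2\sqrt2}\,\mathrm{OPT}(D,I)-O\big(T^{3/4}(L\log T)^{1/4}\big),$$

*where the hidden constant is absolute.*

**Theorem 2 (Lower Bound on the Loss).** *For every sufficiently small $\rho>0$ there is a finite family $\mathcal M\subset\mathcal F_1$ with the following property. For all large $T$, every markdown policy $\mathcal A$ has some $D\in\mathcal M$ with*

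$$\mathrm{Rev}(\mathcal A,D,I)<0.757\cdot\mathrm{OPT}(D,I),\qquad \mathrm{OPT}(D,I)=\Omega(T).$$

**Theorem 3 (The Cost of Matching Fixed Prices).** *For every $\nu>0$ and all sufficiently small $\rho>0$, there are $D_1,D_2\in\mathcal F_1$ with the following property. Any sequence of markdown policies with $o(T)$ regret against the best fixed price on $D_1$ earns at most $(\frac12+\nu)\,\mathrm{OPT}(D_2,I)$ on $D_2$, for all large $T$.*

All our hard instances have Bernoulli demands and non-increasing $D$. They therefore describe unit-demand buyers with i.i.d. valuations.

## 3. Proof of the Upper Bound (Theorem 1)

### 3.1. Reduction to Ladders

Let $Q=1/\rho$ and $\bar q_j=\min\{q_j,Q\}$. For a ladder, define

$$\mathrm{LP}=\max\Big\{\sum_jw_jp_j\bar q_j:\ w\ge0,\ \sum_jw_j\le1,\ \sum_jw_j\bar q_j\le1\Big\}.$$

By duality, $\mathrm{LP}$ is the least value of $\alpha+\beta$ over $\alpha,\beta\ge0$ satisfying $(p_j-\beta)\bar q_j\le\alpha$ for all $j$.

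**Lemma 1 (Reduction).** *Let $\theta\in(0,1]$ and $BI\le T$. Suppose a plan with budget $B$ has $\mathrm{Val}\ge\theta\,\mathrm{LP}-B\varepsilon$ on every ladder. Then for every $D\in\mathcal F_L$, Algorithm 2 with stock $BI$ earns at least $\theta\,\mathrm{OPT}(D,I)-O(\delta T)$.*

*Proof.* We may assume $\delta\le1$, since $\mathrm{OPT}\le T$. Then $Mn=O(\delta T)$, so we may also assume $Mn<T$. Note that $\varepsilon\le L\varepsilon\le\delta$.

Draw the test samples for all grid prices in advance. By Hoeffding's inequality, with probability at least $1-2/T$,

$$R(p_j)\le u_j\le R(p_j)+2\delta\quad\text{for all }j .$$

Condition on test samples with this property. The price schedule is now deterministic, and the demands in the holding rounds are independent. Let $y_j\ge p_j$ be the price held in step $j$. We claim that

$$R(p_j)\le\rho r_j\qquad\text{and}\qquad R(y_j)\ge\rho r_j-5\delta. \tag{1}$$

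Before the price freezes, $R(p_j)\le u_j\le\rho r_j$ and $R(p_j)\ge u_j-2\delta\ge\rho r_j-4\delta$. Suppose it freezes at index $h$. Then $R(p_h)<R(p_i)$ for some $i<h$, so $p_h\le x^*$. For $j\ge h$ we have $r_j=r_{h-1}$ and $R(p_j)\le R(p_h)\le\rho r_j$. Also $R(y_j)=R(p_h)\ge R(p_{h-1})-\delta$. This proves (1).

*The benchmark.* Let $(\alpha,\beta)$ be an optimal dual solution. For $x\in[p_j,p_j+\varepsilon)\cap[0,1]$, (1) gives $R(x)\le\rho r_j+\delta$. Since also $D\le1$, we get $D(x)\le\rho\bar q_j+\delta/p_j$. Hence

$$(x-\beta-\varepsilon)^+D(x)\le(p_j-\beta)^+(\rho\bar q_j+\delta/p_j)\le\rho\alpha+\delta .$$

For $x<\varepsilon$ the left side is zero. Any policy with $I$ units earns at most $(\beta+\varepsilon)I+\sum_t(x_t-\beta-\varepsilon)^+d_t$. Taking expectations,

$$\mathrm{OPT}(D,I)\le I\cdot\mathrm{LP}+2\delta T. \tag{2}$$

*The policy.* Because prices never rise, the realized revenue is $\int_0^1\min\{BI,\sum_{t:x_t\ge y}d_t\}\,dy$. This is at least $\sum_tx_ts_t$ for any $s_t\in[0,d_t]$ with $\sum_ts_t\le BI$.

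Let $Z_j$ be the total demand in the holding rounds of step $j$. Allot $\min\{Z_j,Iz_j\}$ units to those rounds. It follows that the revenue is at least $\sum_j\min\{y_jZ_j,\,Ip_jz_j\}$.

By (1), $y_jZ_j$ has mean at least $n_j(\rho r_j-5\delta)$, and its standard deviation is at most $\sqrt{n_j}$. Moreover $Ip_jz_j\le\rho r_jw_jT$ and $\rho r_j\le2$. So the expected revenue is at least

$$I\cdot\mathrm{Val}-\sum_j\big(2(w_jT-n_j)+5\delta n_j+\sqrt{n_j}\big).$$

Here $\sum_j(w_jT-n_j)\le Mn+M$ and $\sum_j\sqrt{n_j}\le\sqrt{MT}\le Mn+T/n$. The whole sum is therefore $O(\delta T)$.

Combine this with (2) and the hypothesis on the plan. The excluded event costs at most $2$. ∎

Since $\delta T=T^{3/4}(L\ln T)^{1/4}$, Theorem 1 follows from Lemma 1 and the next result.

**Proposition 1.** *Algorithm 1 is a plan with budget $1$, and $\mathrm{Val}\ge c\,\mathrm{LP}-\varepsilon$ on every ladder.*

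### 3.2. Proof of Proposition 1

From now on, $V$, $N$ and $t_j$ refer to the *free run*, in which the clearance step is ignored. Since $r_0>0$, $g(t)=O(t^2)$ near $0$, and $g(t)\to\infty$ as $t\to1$, we have

$$0=t_0<t_1<\dots<t_M=1,\qquad V(t_j)=p_jg(t_j)\quad(j<M).$$

The function $V$ is convex, because the rates $r_j$ are non-decreasing.

Let $J$ be the index at which the plan clears, with $J=M$ if it never does. The plan agrees with the free run until $t_J$. If $J=0$, then $\mathrm{Val}=1\ge\mathrm{LP}$, so assume $J\ge1$. The clearance test failed at $J-1$, and $N(t)+q_{J-1}(1-t)$ is constant during that step. Hence

$$q_{J-1}(1-t_J)<1-N(t_J). \tag{3}$$

In particular the budget is respected. Define

$$\lambda=p_{J-1},\qquad W=V(t_J)+\lambda(1-N(t_J)).$$

Then $W\le\mathrm{Val}+\varepsilon$. We will split $W/c$ into a feasible dual pair.

Let $U$ equal $V$ on $[0,t_J]$ and continue linearly with slope $r_{J-1}$. Then $U$ is convex, $U\le V$, and $U(1)\le W$ by (3).

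Since $t^2(1-t)$ decreases on $[c,1]$, we have $g(t)\ge t^2/(4K)$ on all of $[0,1)$. Hence $g(t)\ge q(t-Kq)$ for every $q$. This gives $U(t_j)=r_jg(t_j)/q_j\ge r_j(t_j-Kq_j)$ for $j<J$. By convexity,

$$V(t)\ge U(t)\ge r_j(t-Kq_j)\qquad\text{for all }t\in[0,1],\ j<J. \tag{4}$$

The first of two lemmas shows that the plan does not spend too much time at high prices.

**Lemma 2 (Not Too Slow).** *For $j<J$, $\ c\,r_j\le U(c)+q_j\,(W-U(c))$.*

*Proof.* Write $q=q_j$ and $r=r_j$. It suffices to prove the bound with $U(1)$ in place of $W$. The slope of $U$ after $t_j$ is at least $r$.

- If $q\le1$, then (4) gives $(1-q)U(c)+qU(1)\ge r\big[(1-q)c+q-Kq\big]=cr$.
- If $q>1$ and $t_j\le c$, then $U(c)\ge r(c-Kq)$ and $U(1)-U(c)\ge Kr$, which suffices.
- If $q>1$ and $t_j>c$, then
$$U(c)+q(U(1)-U(c))\ge U(t_j)+qr(1-t_j)=r\Big[\frac{c^2}{4q(1-t_j)}+q(1-t_j)\Big]\ge cr. \qquad ∎$$

The second shows that it does not leave high prices too early.

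**Lemma 3 (Not Too Fast).** *If $j<J$ and $q_j\le1$, then $W\ge c\,\big(r_j+\lambda(1-q_j)\big)$.*

*Proof.* Write $q=q_j$ and $r=r_j$. By (4), $W\ge r(1-Kq)=cr+Kr(1-q)$. This proves the lemma when $\lambda\le r/m$, so assume $\lambda>r/m$.

*Step 1: measure sales against revenue.* Let $P(v)$ be the price in the free run at the moment when its revenue equals $v$. Then $N(t)=\int_0^{V(t)}dv/P(v)$. We have $P\ge\lambda$ before $t_J$ and $P<\lambda$ afterwards, so

$$W=\lambda+\int_0^{V(1)}\Big(1-\frac{\lambda}{P(v)}\Big)^+dv. \tag{5}$$

By (4), $V(1)\ge cr$. Restrict the integral to $[0,cr]$, use $1/\lambda<m/r$, and substitute $v=Kry$. This gives

$$W\ge\lambda+cr-\lambda K\int_0^m\min\Big\{\frac r{P(Kry)},\,m\Big\}\,dy .$$

Since $1-K(1+mq)=c(1-q)$, it suffices to show that the last integral is at most $1+mq$.

*Step 2: bound the price.* Define

$$H(y)=\begin{cases}q,&0\le y\le q,\\[2pt] \dfrac{(y+q)^2}{4y},&q\le y\le m-q,\\[8pt] \dfrac{2}{y(m+1-q-y)},&m-q\le y<m.\end{cases}$$

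This function is continuous and non-decreasing, and it equals $g(K(y+q))/(Ky)$ for $y\ge q$. We claim that $r/P(Kry)\le H(y)$.

If $P(Kry)\ge p_j$, the ratio is at most $q$ and the claim holds. Otherwise $P(Kry)=p_i$ for some $i>j$, and $V(t_i)=Kry_i$ for some $y_i\le y$.

We must have $t_i\ge2Kq$. If not, then $p_jg'(t)=p_jt/(2K)\le r$ on $[t_j,t_i]$. This would give $V(t_i)\ge p_jg(t_i)>p_ig(t_i)$, a contradiction.

By (4), $t_i\le K(y_i+q)$, and hence $y_i\ge q$. Therefore

$$\frac r{p_i}=\frac{r\,g(t_i)}{V(t_i)}\le\frac{g(K(y_i+q))}{Ky_i}=H(y_i)\le H(y).$$

*Step 3: integrate.* Using $m^2=8$ and $\ln x\le x/e$,

$$\int_0^{m-q}H(y)\,dy=1+\frac{mq}4+\frac{q^2}4\ln\frac{m-q}q\ \le\ 1+\frac{mq}4+\frac{q(m-q)}{4e}.$$

For $y=m-q+s$ with $0\le s<q$, we have $\min\{H(y),m\}\le\varphi(s)$, where

$$\varphi(s)=\min\Big\{m,\ \frac2m\Big(\frac1{1-s}+\frac1{m-1+s}\Big)\Big\}.$$

Consequently

$$\int_0^m\min\{H,m\}\,dy\le1+mq+\int_0^q\psi(s)\,ds,\qquad \psi(s)=\varphi(s)+\frac{m-2s}{4e}-\frac{3m}4 .$$

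On the initial interval where $\varphi<m$, the function $\psi$ is convex, and $\psi(0)<0$. On the rest of $[0,1)$ it is positive. So $\psi$ changes sign once, from negative to positive, and $\int_0^q\psi\le\max\{0,\int_0^1\psi\}$.

Bound $\varphi$ by its second expression on $[0,1-m/10]$ and by $m$ afterwards. Then

$$\int_0^1\psi\le\frac2m\ln\frac9{m-1}+\frac{m^2}{10}+\frac{m-1}{4e}-\frac{3m}4<1.13+0.80+0.17-2.12<0 .$$

Thus the integral in Step 1 is at most $1+mq$. ∎

**The dual certificate.** Set $\beta=\max\{W-U(c),\,c\lambda\}$ and $\alpha=W-\beta$. Identity (5) does not depend on the assumptions of Lemma 3, and it gives $W\ge\lambda$. So $\alpha,\beta\ge0$. We check that

$$c\,r_j\le\alpha+\beta q_j=W+\beta(q_j-1)\quad\text{for every }j.$$

- If $j\ge J$, then $c\,r_j\le c\lambda q_j\le\beta q_j$.
- If $j<J$ and $q_j\ge1$, apply Lemma 2 and $\beta\ge W-U(c)$.
- If $j<J$ and $q_j<1$, apply Lemma 2 when $\beta=W-U(c)$, and Lemma 3 when $\beta=c\lambda$.

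Hence $(p_j-\beta/c)\,q_j\le\alpha/c$ for all $j$. The same holds with $\bar q_j$ in place of $q_j$, because $\alpha\ge0$. Therefore $\mathrm{LP}\le W/c\le(\mathrm{Val}+\varepsilon)/c$. This proves Proposition 1 and Theorem 1. ∎

## 4. Proof of the Lower Bounds (Theorems 2 and 3)

Each hard instance has constant revenue at high prices, followed by a surge in demand at a hidden price. Take $0<a<b$ with $b\ge1$ and $\rho b\le1$. Take $\xi>0$ with $\xi<a$ and $(1-\xi)b>a$. Put $p=\xi/a$ and $p'=(1-\xi)p$, and define

$$R_{a,b}(x)=\begin{cases}\rho\xi,&p\le x\le1,\\ \text{the linear interpolation},&p'\le x\le p,\\ \rho bx,&0\le x\le p'.\end{cases}$$

Let $D_{a,b}(x)=R_{a,b}(x)/x$, with $D_{a,b}(0)=\rho b$, and let demands be Bernoulli. As the price falls from $p$ to $p'$, mean demand rises from $\rho a$ to $\rho b$. The function $D_{a,b}$ is non-increasing. The function $R_{a,b}$ is unimodal with its peak at $p'$, and it is $(\rho b/\xi)$-Lipschitz.

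### 4.1. The Key Lemma

**Lemma 4 (Key Lemma).** *Fix $\eta>0$ and a finite set $\mathcal P$ of pairs $(a,b)$ with $0<a<b$ and $b\ge1$. For all sufficiently small $\xi$, all $\rho\le1/\max_{\mathcal P}b$, and all large $T$, the following hold.*

*(i) For every $(a,b)\in\mathcal P$,*
$$\mathrm{OPT}(D_{a,b},I)\ge\xi I\Big(1+\frac1a-\frac1b-\eta\Big).$$

*(ii) For every markdown policy $\mathcal A$ with stock $BI$, there is a single non-increasing function $\tau:[0,\infty)\to[0,1]$ such that, for every $(a,b)\in\mathcal P$,*
$$\mathrm{Rev}(\mathcal A,D_{a,b},BI)\le\xi I\Big(1+\frac1a\min\Big\{(b-a)\tau(a),\ B-\int_0^a\tau\Big\}\Big).$$

*Proof.* (i) Post price $1$ for $\lfloor(1-1/b)T\rfloor$ rounds, and $p'$ afterwards. Up to rounding, the mean demands in the two phases are $\xi I(1-1/b)$ and $I$. Each phase's demand has standard deviation at most $\sqrt T$. The expected revenue is therefore at least

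$$\xi I(1-1/b)+p'(1-\xi)I-O(\sqrt T).$$

Since $p'(1-\xi)\ge\xi(1-2\xi)/a$, it suffices to take $2\xi/a<\eta$ for all pairs.

(ii) Run $\mathcal A$ on the reference function $D_0(x)=\min\{1,\rho\xi/x\}$ with Bernoulli demands. Let $X$ be the price in a uniformly random round, let $Y=\xi/X\in(0,\infty]$, and put $\tau(a)=\Pr(Y>a)$.

The functions $D_0$ and $D_{a,b}$ agree on $[p,1]$. So the two runs have the same law until the first price below $p$. By the markdown constraint, no later price lies in $[p,1]$. The expected number of rounds spent in any measurable subset of $[p,1]$ is thus the same under both functions.

Under $D_{a,b}$, a round earns at most $\rho\xi$ in expectation at prices $x\ge p$, and at most $\rho bp$ otherwise. Hence

$$\mathrm{Rev}\le T\big[\rho\xi(1-\tau(a))+\rho bp\,\tau(a)\big]=\xi I\Big(1+\frac{(b-a)\tau(a)}a\Big).$$

The revenue is also at most $pBI+\sum_t(x_t-p)^+d_t$. Taking expectations,

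$$\mathrm{Rev}\le\frac{\xi I}a\big(B+\mathbb E(a-Y)^+\big)=\frac{\xi I}a\Big(B+a-\int_0^a\tau\Big). \qquad ∎$$

The function $\tau(a)$ is the expected fraction of the season that remains when the price drops below $\xi/a$. Suppose that $\theta\in(0,1]$ and

$$\mathrm{Rev}(\mathcal A,D_{a,b},BI)\ge\theta\,\mathrm{OPT}(D_{a,b},I)-\eta\xi I\quad\text{for all }(a,b)\in\mathcal P. \tag{6}$$

Rearranging Lemma 4 gives two opposing constraints for each pair:

$$\tau(a)\ge\frac\theta b-\frac{(1-\theta+2\eta)\,a}{b-a}, \tag{7}$$

$$\int_0^a\tau\le B-\theta+(1-\theta+2\eta)\,a+\frac{\theta a}b. \tag{8}$$

By (7), the seller must save time in case the surge is modest. By (8), the seller must spend time at high prices in case the surge is large.

### 4.2. Proof of Theorem 2

Take $B=1$, $\theta=0.757$, $\kappa=1-\theta$ and $\eta=10^{-4}$. Let $a_0=0.76^2$ and $a_1=0.88^2$. Define

$$b(a)=\begin{cases}1,&0<a\le a_0,\\[2pt] \dfrac a{1-\sqrt{\kappa a/\theta}},&a_0<a\le a_1,\end{cases}\qquad f(a)=\begin{cases}1-\dfrac\kappa{1-a},&0<a\le a_0,\\[8pt] \big(\sqrt{\theta/a}-\sqrt\kappa\big)^2,&a_0<a\le a_1.\end{cases}$$

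On $(a_0,a_1]$ the function $b$ increases and exceeds $1.01$. On all of $(0,a_1]$ we have $0<a/(b(a)-a)<1.5$ and

$$f(a)=\frac{\theta}{b(a)}-\frac{\kappa a}{b(a)-a}.$$

So (7) for the pair $(a,b(a))$ implies $\tau(a)\ge f(a)-3\eta$. Direct integration gives

$$\int_0^{a_1}f=a_0+\kappa\ln(1-a_0)+2\theta\ln\frac{22}{19}-0.48\sqrt{\theta\kappa}+\kappa(a_1-a_0).$$

The five terms are $0.57760$, $-0.20942$, $0.22196$, $-0.20587$ and $0.04782$, to five decimals. Hence the integral exceeds $0.4320$.

Choose $k$ so that the Riemann sum $\frac{a_1}k\sum_{i=1}^kf(ia_1/k)$ exceeds $0.4319$. Let $\mathcal P$ consist of the $k$ pairs $(ia_1/k,\ b(ia_1/k))$ and the pair $(a_1,10^4)$. Fix $\xi$ as in Lemma 4. For $\rho\le10^{-4}\xi$, the family $\mathcal M=\{D_{a,b}:(a,b)\in\mathcal P\}$ lies in $\mathcal F_1$.

Suppose a markdown policy satisfies (6). Since $\tau$ is non-increasing,

$$\int_0^{a_1}\tau\ge\frac{a_1}k\sum_{i=1}^k\tau(ia_1/k)>0.4319-3\eta=0.4316 .$$

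But (8) for the pair $(a_1,10^4)$ gives

$$\int_0^{a_1}\tau\le\kappa(1+a_1)+2\eta+10^{-4}<0.4312+0.0003=0.4315 .$$

This is a contradiction, so (6) fails on some member of $\mathcal M$. Lemma 4(i) gives $\mathrm{OPT}=\Omega(T)$ on every member. ∎

### 4.3. Proof of Theorem 3

For small $\gamma>0$, let $a=1-\gamma$ and $\eta=\gamma$. Take $D_1=D_{a,1}$ and $D_2=D_{a,1/\gamma}$. Choose $\xi<\gamma^2$ as in Lemma 4, and let $\rho\le\gamma\xi$, so that both functions lie in $\mathcal F_1$.

On $D_1$, the fixed price $p'$ earns $\xi I(1-\xi)/a-O(\sqrt T)$. By Lemma 4(ii), matching this up to $o(T)$ requires

$$1+\frac{\gamma\,\tau(a)}a\ge\frac{1-\xi}a-o(1).$$

Thus $\tau(a)\ge1-\xi/\gamma-o(1)\ge a$ for large $T$, and so $\int_0^a\tau\ge a^2$. On $D_2$, Lemma 4 then bounds the ratio of revenue to $\mathrm{OPT}$ by

$$\frac{1+(1-a^2)/a}{1+1/a-2\gamma}.$$

This tends to $1/2$ as $\gamma\to0$. ∎

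## 5. Markdown Pricing with Extra Inventory

The lower bound arises because the seller cannot keep enough time in reserve for every possible surge while also using the stock well. Extra stock relieves this conflict, and we can say exactly how much is needed.

**Theorem 4 (Exact Inventory Threshold).** *Let $\rho\in(0,1)$ and $B^*=1+\ln(1/\rho)$.*

*(a) For every $L\ge1$ there is a markdown policy $\mathcal A$ such that, for all $D\in\mathcal F_L$,*
$$\mathrm{Rev}(\mathcal A,D,B^*I)\ge\mathrm{OPT}(D,I)-O\big(T^{3/4}(L\log T)^{1/4}\big).$$

*(b) For every $B\in(0,B^*)$ there are $L$ and a finite family $\mathcal M\subset\mathcal F_L$, depending only on $\rho$ and $B$, such that every markdown policy $\mathcal A$ satisfies*
$$\max_{D\in\mathcal M}\big[\mathrm{OPT}(D,I)-\mathrm{Rev}(\mathcal A,D,BI)\big]=\Omega(T).$$

Since $B^*>1$, part (b) applies with $B=1$.

**Corollary 1 (Linear Regret).** *For every $\rho\in(0,1)$ and all sufficiently large $L$, every markdown policy has worst-case regret $\Omega(T)$ on $\mathcal F_L$.*

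### 5.1. Proof of Theorem 4(a)

Recall that $Q=1/\rho$. Define the target rate $y(t)=\min\{Q,\,1/(1-t)\}$, so that $\int_0^1y=1+\ln Q=B^*$. Let $j(t)$ be the first index with $q_j\ge y(t)$, or $M-1$ if there is none.

At time $t$, sell at price $p_{j(t)}$ and rate $\min\{y(t),q_{j(t)}\}$. The duration and sales at index $j$ depend only on $r_0,\dots,r_j$. So this is a plan with budget $B^*$.

Lay out an optimal solution of $\mathrm{LP}$ on $[0,1]$, with its idle time first and then its indices in increasing order. Suppose it uses index $i$ at time $t$. Its remaining sales are at least $\bar q_i(1-t)$, so $\bar q_i\le y(t)$. Compare its revenue rate $p_i\bar q_i$ with ours, writing $j=j(t)$.

- If $q_j<y(t)$, then $j=M-1$, and our rate is $r_{M-1}\ge r_i\ge p_i\bar q_i$.
- If $q_j\ge y(t)$ and $i\ge j$, our rate is $p_jy(t)\ge p_i\bar q_i$.
- If $q_j\ge y(t)$ and $i<j$, then $p_i\bar q_i\le r_{j-1}=p_{j-1}q_{j-1}\le(p_j+\varepsilon)y(t)$.

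In each case our rate is at least $p_i\bar q_i-\varepsilon y(t)$. Integrating gives $\mathrm{Val}\ge\mathrm{LP}-B^*\varepsilon$. Since $\rho B^*\le1$, Lemma 1 applies with $\theta=1$. ∎

### 5.2. Proof of Theorem 4(b)

Choose $A\in(1,Q)$ with $1+\ln A>B$. For an integer $k$, let

$$a_i=iA/k,\qquad b_i=\max\{1,\ a_i+1/k\}\qquad(1\le i\le k).$$

As $k\to\infty$,

$$\frac Ak\sum_{i=1}^k\frac1{b_i}\ \longrightarrow\ \int_0^A\min\{1,1/a\}\,da=1+\ln A .$$

Fix $k$ so large that this sum exceeds $B$ and $b_k\le Q$. Let $\mathcal P=\{(a_i,b_i)\}$.

Suppose (6) holds with $\theta=1$. Then (7) gives $\tau(a_i)\ge1/b_i-2\eta Ak$. Since $a_k<b_k$, (8) gives $\int_0^A\tau\le B+2\eta A$. As $\tau$ is non-increasing,

$$\frac Ak\sum_{i=1}^k\frac1{b_i}-2\eta A^2k\ \le\ \int_0^A\tau\ \le\ B+2\eta A .$$

This is false for small enough $\eta$. Fix such an $\eta$, and take $\xi$ as in Lemma 4. For all large $T$, every markdown policy then loses more than $\eta\xi\rho T$ on some $D_{a_i,b_i}$. These functions lie in $\mathcal F_L$ with $L=1/\xi$. ∎

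## 6. Conclusion

With finite inventory, the sublinear regret of markdown pricing does not extend from fixed prices to the best dynamic policy. In the worst case over inventory levels, the attainable fraction of the optimal revenue lies between $0.738$ and $0.757$. Removing the loss takes exactly a factor $1+\ln(T/I)$ more stock. Two questions remain.

1. What is the exact fraction? Our hard instances contain one surge. Instances with several surges might lower the bound, and a better pace function might raise the guarantee.
2. What is the full trade-off between the two benchmarks? Theorem 3 addresses only the extreme at which nothing is lost against fixed prices.
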